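\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,times,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\eps{\varepsilon}
\def\de{\mathrm{d}}
\def\la{\langle}
\def\ra{\rangle}
\def\one{\mathbf{1}}
\def\Par{\mathsf{P}}
\def\FP{\mathrm{FP}}
\def\TAP{\mathrm{TAP}}
\def\cB{\mathcal{B}}
\def\cC{\mathcal{C}}
\def\cE{\mathcal{E}}
\def\cH{\mathcal{H}}
\def\cK{\mathcal{K}}
\def\cX{\mathcal{X}}
\def\cZ{\mathcal{Z}}

\title{Shattering Before Discontinuous Transitions in Spin Glasses:\\ External Fields, Broken Replica Symmetry and Cluster Counts\\ for Even Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

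\begin{document}
\maketitle

\begin{abstract}
\noindent
Auffinger, El Alaoui and Sellke showed that in zero field, under a genericity condition, a discontinuous exit from the replica symmetric phase is preceded by shattering, meaning a barrier in the Franz--Parisi potential. We remove the genericity condition. For Ising and spherical models whose mixture is nonnegative on $[-1,0]$, in particular for all even mixtures, we prove that shattering precedes every upward jump of the largest overlap in the Parisi measure. This holds in any external field, and also when replica symmetry is already broken. For these mixtures the Gibbs measure then splits into about $e^{\kappa N}$ well separated clusters of explicit radius. The complexity $\kappa\ge0$ is computed from the Parisi measure. It is positive unless the Parisi optimality condition is degenerate, and it tends to zero at the transition.
\end{abstract}

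\section{Introduction and main result}

In the random first-order picture of the glass transition, the Gibbs measure first breaks into exponentially many clusters. The static transition occurs later, when the exponential growth rate of their number, the \emph{complexity}, reaches zero \cite{FP95,Mon95}. Auffinger, El Alaoui and Sellke \cite{AES25} proved a form of the first statement for the onset of replica symmetry breaking (RSB) in zero field. Discontinuous transitions are also predicted in a field \cite{CS92} and between two RSB phases \cite{CL07}. There the quenched and annealed free energies differ, and the comparison with a planted model used in \cite{AES25} is unavailable. We prove both statements in this generality, under a sign condition on the mixture.

Let $\Sigma_N$ be the cube $\{-1,+1\}^N$ or the sphere of radius $\sqrt N$ in $\R^N$, with uniform measure $\mu_0$ and convex hull $\cK_N$. We write $R(x,y)=\la x,y\ra/N$ and $\|x\|^2=R(x,x)$. A \emph{model} is a pair $(\xi,h)$, where $h\in\R$ and $\xi(x)=\sum_{k\ge2}\gamma_k^2x^k$ is a nonzero series converging at some $x>1$. The inverse temperature is absorbed into $\xi$. With i.i.d.\ standard Gaussian coefficients, set
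\[
H(x)=\sum_{k\ge2}\frac{\gamma_k}{N^{(k-1)/2}}\sum_{i_1,\dots,i_k}g_{i_1,\dots,i_k}x_{i_1}\cdots x_{i_k},\qquad \cH(x)=H(x)+h\la\one,x\ra .
\]
The Gibbs measure is $\de\mu\propto e^{\cH}\de\mu_0$, and the free energy is $F=F(\xi,h)=\lim_N\frac1N\E\log\int e^{\cH}\de\mu_0$. Let $\zeta$ be the Parisi measure, and let $q_0=q_{\max}(\zeta)$ be the largest point of its support.

\begin{definition}\label{def:disc}
Let $(\xi_s,h_s)$ be a family of models, continuous in $C^2([0,1])\times\R$, with Parisi measures $\zeta_s$. It has a \textbf{discontinuous} transition at $s_c$ if
\[
\limsup_{s\downarrow s_c}q_{\max}(\zeta_s)>\limsup_{s\uparrow s_c}q_{\max}(\zeta_s).
\]
\end{definition}

The setting of \cite{AES25} is the family $\beta\mapsto(\beta^2\xi_0,0)$ at $\beta_c=\sup\{\beta:\zeta_\beta=\delta_0\}$.

Throughout, $\sigma$ denotes a sample from $\mu$ unless stated otherwise. Let $B_{q,\delta}(\sigma)=\{\tau\in\Sigma_N:|R(\sigma,\tau)-q|\le\delta\}$. The upper Franz--Parisi potential, normalized by subtracting $F$, is
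\[
\FP^+(q)=\lim_{\delta\downarrow0}\limsup_{N\to\infty}\frac1N\E\log\mu(B_{q,\delta}(\sigma)).
\]
The lower potential $\FP^-$ is defined with $\liminf$, and we write $\FP(q)$ when the two agree.

\begin{definition}\label{def:shat}
A model exhibits \textbf{shattering} at overlap $q\in(q_0,1)$, with complexity $\kappa\ge0$, if $\FP(q)=-\kappa$ and there is $a\in(q_0,q)$ such that $\FP^+<-\kappa$ on $[a,1]\setminus\{q\}$.
\end{definition}

The barrier lies above $q_0$, so it describes a splitting inside the pure states of the Parisi solution. We work under either of the following assumptions.
\begin{itemize}
\item[(A)] $\xi\ge0$ on $[-1,0]$. This holds for every even mixture, at any temperature and in any field.
\item[(B)] $h=0$ and $\xi=\beta^2\xi_0$ with $\beta<\beta_c$, for an arbitrary mixture $\xi_0$.
\end{itemize}

\begin{theorem}\label{thm:main}
Consider a family of Ising or spherical models with a discontinuous transition at $s_c$, in which each model with $s<s_c$ satisfies \textup{(A)} or \textup{(B)}. Then there is $\delta>0$ such that every model with $s\in[s_c-\delta,s_c)$ exhibits shattering, at some overlap $q_s$ and with some complexity $\kappa_s$. Moreover:
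\begin{enumerate}
\item As $s\uparrow s_c$, $\kappa_s\to0$ and $q_s$ converges to a limit which is at least $\limsup_{s\downarrow s_c}q_{\max}(\zeta_s)$.
\item There are $c>0$ and $a_0\in(q_{\max}(\zeta_s),q_s)$, independent of $s$, with $\FP^+(a_0)\le-\kappa_s-c$.
\item Under \textup{(A)}, the Gibbs measure splits into clusters as in Theorem~\ref{thm:clusters}, with $q=q_s$ and $\kappa=\kappa_s$.
\end{enumerate}
\end{theorem}

Case (B) gives \cite[Theorem 1.1]{AES25} without its hypothesis $\beta_c<\xi_0''(0)^{-1/2}$; see Remark~\ref{rem:compare}.

The quantities $q_s$ and $\kappa_s$ can be read off from the first variation of the Parisi functional at its minimizer,
\begin{equation}\label{eq:f}
f(q)=\frac12\int_{q_0}^q\xi''(t)\big(\Gamma(t)-t\big)\de t,
\end{equation}
where $\Gamma$ is recalled in \eqref{eq:sde}. The optimality condition says that $f\le0$, with equality on the support of $\zeta$. We call $q\in(q_0,1)$ a \emph{peak} if
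\begin{equation}\label{eq:peak}
f<f(q)\ \text{ on }[a,1]\setminus\{q\}\quad\text{for some }a\in(q_0,q).
\end{equation}

\begin{theorem}\label{thm:FP}
Assume \textup{(A)} or \textup{(B)}. Then $\FP^+\le f$ on $[q_0,1]$. If $q\in[q_0,1)$ satisfies $\Gamma(q)=q$ and $f<f(q)$ on $(q,1]$, then $\FP(q)=f(q)$. In particular, the model exhibits shattering at each peak $q$, with complexity $-f(q)$. A peak exists as soon as $\Gamma(t)>t$ for some $t\in(q_0,1)$.
\end{theorem}

On the sphere the last condition reads $\xi'(t)-\xi'(q_0)>\frac1{1-t}-\frac1{1-q_0}$. For $q_0=0$ this is the dynamical criterion of \cite{CHS93}. Our third result turns a peak into a decomposition of the Gibbs measure.

\begin{theorem}\label{thm:clusters}
Assume \textup{(A)}, let $q$ and $a$ satisfy \eqref{eq:peak}, and put $\kappa=-f(q)$. For each $\eps>0$ there is $c>0$ such that for large $N$, with probability at least $1-e^{-cN}$, there are disjoint sets $\cC_1,\dots,\cC_J\subset\Sigma_N$ and points $x_1,\dots,x_J\in\cK_N$ with the following properties.
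\begin{enumerate}
\item $\mu(\bigcup_j\cC_j)\ge1-e^{-cN}$.
\item $|\frac1N\log J-\kappa|\le\eps$, and $|\frac1N\log\mu(\cC_j)+\kappa|\le\eps$ for every $j$.
\item $\|\sigma-\sigma'\|\ge q-a-\eps$ whenever $\sigma$ and $\sigma'$ lie in different clusters.
\item $\big|\|\sigma-x_j\|^2-(1-q)\big|\le\eps$ for all $\sigma\in\cC_j$, and $\int|R-q|\,\de\mu(\cdot\,|\,\cC_j)^{\otimes2}\le\eps$.
\end{enumerate}
\end{theorem}

Section~\ref{sec:examples} shows that the new cases occur. Under (A), a discontinuous transition at $\beta_c$ persists in a small field. Also, any model satisfying (A) can be driven to a discontinuous transition by a term of high degree, with its Parisi measure almost unchanged until the jump.

\begin{remark}
In Theorem~\ref{thm:main} we have $\kappa_s=-f_s(q_s)$. This is positive unless the optimality condition is degenerate, in the sense that $f_s$ vanishes somewhere in $(q_{\max}(\zeta_s),1]$. Degeneracy never occurs under (B). We do not exclude it in general, since Definition~\ref{def:disc} lets a family run along a phase boundary. We also do not claim that a peak is necessary for shattering. Assumption (A) enters only through Lemma~\ref{lem:guerra}; it leaves out, for example, pure odd models in a field.
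\end{remark}

Earlier shattering results for these models concern zero field and $\beta\le\beta_c$. Ben Arous and Jagannath \cite{BJ24} proved a version for pure spherical models in terms of bands around critical points; see also \cite{Kim26}. Decompositions into separated clusters were built for pure $p$-spin models with large $p$ in \cite{AMS25,GJK23,Ala24}, and for diluted models in \cite{ZSSJ26}. Those constructions use an overlap gap close to $1$, which Theorem~\ref{thm:clusters} does not need. At low temperature, Dembo and Subag \cite{DS24} expressed the Franz--Parisi potential of generic spherical models with finite RSB as a variational problem, by conditioning on the centers of pure states. Barriers for the overlap of two replicas were derived from the Parisi measure in \cite{BJ18}. Boursier \cite{Bou26a,Bou26b} studies the complexity and large deviations of the Ising TAP free energy.

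The upper bounds below apply Guerra's interpolation \cite{Gue03}, in the spirit of Talagrand's bound for coupled replicas \cite{Tal06b}, to a small moment of the mass around a Gibbs sample. For the lower bound we plant many nearly orthogonal replicas inside one pure state. The use of such replicas to obtain estimates uniform in the state is due to Subag \cite{Sub24}. The clusters come from the random partition scheme of Calinescu, Karloff and Rabani \cite{CKR05}, with centers drawn from the Gibbs measure.

\section{Technical Preliminaries}

A sequence of events is \emph{negligible} if its probability is at most $e^{-cN}$ for some $c>0$ and all large $N$. Its complement then holds \emph{with overwhelming probability} (w.o.p.). For nonnegative random variables, $Y\lesssim Y'$ means that $\{Y>e^{\eps N}Y'\}$ is negligible for every $\eps>0$, and $Y\asymp Y'$ means $Y\lesssim Y'\lesssim Y$. We freely use Gaussian concentration of free energies, and the standard fact that $\|\nabla H\|$ and $\|\nabla^2H\|_{\rm op}$ are w.o.p.\ bounded by a constant on $\{\|x\|\le1\}$.

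We write $\zeta(t)=\zeta([0,t])$ and
\[
\theta(t)=t\xi'(t)-\xi(t),\qquad \Delta(x,t)=\xi(x)-x\xi'(t)+\theta(t),\qquad \vartheta(q)=\int_0^qt\xi''(t)\zeta(t)\de t.
\]
For $q\ge q_0$ we have $\vartheta(q)=\theta(q)-\int\theta\,\de\zeta$. Under (A),
\begin{equation}\label{eq:Delta}
\Delta(x,t)\ge0\qquad\text{for }x\in[-1,1],\ t\in[0,1].
\end{equation}
For $x\ge0$ this is convexity, and for $x<0$ all three terms are nonnegative.

\paragraph{The Parisi formula}
For a probability measure $\zeta$ on $[0,1]$, let $\Phi=\Phi_\zeta$ solve
\[
\partial_t\Phi=-\tfrac12\xi''(t)\big(\partial_{xx}\Phi+\zeta(t)(\partial_x\Phi)^2\big),
\]
and set $\Par=\Phi(0,h)-\frac12\vartheta(1)$. On the cube, $\Phi(1,x)=\log\cosh x$. On the sphere,
\[
\Phi(1,x)=\frac{x^2}{2d(1)}+\frac{d(1)-1-\log d(1)}2,\qquad d(t)=d(1)-\int_t^1\xi''(s)\zeta(s)\de s,
\]
where $d(1)$ is a further variable to be optimized, subject to $d(0)>0$. At the minimizer, define
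\begin{equation}\label{eq:sde}
\de X_t=\xi''(t)\zeta(t)M_t\,\de t+\sqrt{\xi''(t)}\,\de\mathsf B_t,\quad X_0=h,\quad M_t=\partial_x\Phi(t,X_t),\quad\Gamma(t)=\E M_t^2,
\end{equation}
with $\mathsf B$ a Brownian motion. The process $M$ is a martingale.

\begin{proposition}[\cite{Tal06a,Tal06b,Pan08,Pan13,Che13,AC15a,AC15b,Che17}]\label{prop:parisi}
In both settings:
\begin{enumerate}
\item $F=\min\Par$, and the minimizer is unique. On the sphere, $\zeta$ is also the minimizer of the Crisanti--Sommers functional.
\item $f\le0$ on $[0,1]$, $f=0$ on the support of $\zeta$, and $\Gamma(q_0)=q_0<1$.
\item $F(\xi+sx^p,h)=F+\frac s2\big(1-\int x^p\de\zeta\big)+o(s)$ as $s\downarrow0$.
\item $F$, $\zeta$ and $f\in C([0,1])$ depend continuously on the model.
\end{enumerate}
\end{proposition}

Item 4 is the usual stability of $\Phi$ and $X$ under weak convergence of $\zeta$, applied after the time change $t\mapsto\xi'(t)$, together with uniqueness of the minimizer. It implies that $q_{\max}$ is lower semicontinuous. On the sphere everything is explicit:
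\[
2\Par=\frac{h^2}{d(0)}+\int_0^1\frac{\xi''}d+d(1)-1-\log d(1)-\vartheta(1),\qquad \Gamma(t)=\frac{h^2}{d(0)^2}+\int_0^t\frac{\xi''}{d^2}.
\]
Stationarity in $d(1)$ gives $\Gamma=1-1/d$ on $[q_0,1]$. In particular $d\ge1$ there.

\paragraph{The scalar channel above $q_0$}
For $q\in[q_0,1]$, let $P_q$ be the uniform measure on $\{\pm1\}$ in the Ising case. In the spherical case let $P_q=e^{(d-1-\log d)/2}N(0,1/d)$ with $d=d(q)$. Put
\[
\Lambda_q(x)=\log\int e^{xs}P_q(\de s),\qquad \pi_{q,x}(\de s)=e^{xs-\Lambda_q(x)}P_q(\de s),
\]
and let $I_q=\Lambda_q^*$ be the Legendre transform. Then $\Phi(q,\cdot)=\Lambda_q+\frac12(\xi'(1)-\xi'(q))$. Uniformly over convex $\Psi:\R^N\to\R$,
\begin{equation}\label{eq:product}
\int e^\Psi\de\mu_0\le e^{o(N)}\int e^\Psi\de P_q^{\otimes N}.
\end{equation}
On the sphere this holds because spherical averages of $e^\Psi$ increase with the radius, and $P_q^{\otimes N}(\|x\|\ge1)=e^{o(N)}$ by Cram\'er's theorem.

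Since $\zeta(t)=1$ on $[q_0,1]$, the process $X$ is a Doob transform of Brownian motion there. Draw $S\sim\pi_{1,X_1}$ given the path. Then for $q_0\le r\le u$,
\begin{equation}\label{eq:channel}
X_u=X_r+(\xi'(u)-\xi'(r))S+Z_u,
\end{equation}
where $Z$ is a Gaussian martingale with variance $\xi'(u)-\xi'(r)$, independent of $(X_r,S)$. Given $(X_t)_{t\le u}$, the spin $S$ has law $\pi_{u,X_u}$ and mean $M_u$. Also $\E S^2=1$. Define
\[
\cE(q)=\E[X_qS]-\vartheta(q),
\]
which will be the energy of a cluster center.

\begin{lemma}\label{lem:f}
The function $f$ is analytic on $(q_0,1]$ and $f'(1)<0$. Under \textup{(B)}, $f<0$ on $(0,1]$. For $q_0\le r\le q\le1$ and $\lambda=\xi'(q)-\xi'(r)$,
\begin{align}
F+f(q)&=\E\Lambda_q(X_q)+\tfrac12\Delta(1,q)-\vartheta(q)=\cE(q)-\E I_q(M_q)+\tfrac12\Delta(1,q),\label{eq:id1}\\
\cE(q)-\cE(r)&=\lambda(1-q)+\Delta(q,r).\label{eq:id2}
\end{align}
\end{lemma}

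\begin{proof}
Analyticity follows from \eqref{eq:channel} with $r=q_0$, because the Gaussian density is analytic in its mean and variance. We have $\Gamma(1)<\E S^2=1$, so $f'(1)<0$. Under (B), $\Gamma(t)$ is strictly increasing in the signal strength $\beta^2\xi_0'(t)$. Hence $f_\beta/\beta^2<f_{\beta_c}/\beta_c^2\le0$ on $(0,1]$.

Since $f$ vanishes on the support, $\int_0^qf'(t)\zeta(t)\de t=f(q)$. It\^o's formula then gives
\[
\E\Phi(q,X_q)=\Phi(0,h)+\tfrac12\int_0^q\xi''\zeta\Gamma\,\de t=F+\tfrac12\vartheta(1)+f(q)+\tfrac12\vartheta(q).
\]
Together with $\vartheta(1)-\vartheta(q)=\xi'(1)-\xi'(q)-\Delta(1,q)$, this is the first equality in \eqref{eq:id1}. The second follows from $\Lambda_q(X_q)+I_q(M_q)=X_qM_q$. Finally, $\cE(q)-\cE(r)=\lambda-\theta(q)+\theta(r)$ by \eqref{eq:channel}, which is \eqref{eq:id2}.
\end{proof}

With $r$, $q$, $\lambda$ as above and $u\in[r,q]$, let $z,z'$ be centered Gaussians, independent of $(X_r,S)$, with variance $\lambda$ and covariance $\xi'(u)-\xi'(r)$. Put
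\[
\chi_r(u)=\E\big[\Lambda_q'(X_r+\lambda S+z)\,\Lambda_q'(X_r+\lambda S+z')\big].
\]

\begin{lemma}\label{lem:chi}
Suppose $q_0\le r<q<1$, $\Gamma(r)=r$, $\Gamma(q)=q$ and $f\le f(q)$ on $[q,1]$. Then $u<\chi_r(u)<q$ for all $u\in[r,q)$.
\end{lemma}

\begin{proof}
By the Hermite expansion, $\chi_r$ is a nonconstant power series in $u-r$ with nonnegative coefficients. We have $\chi_r(q)=q$ and $\chi_r'(q)=\xi''(q)\E\Lambda_q''(X_q)^2=\Gamma'(q)$. This is at most $1$, since $f'(q)=0$ and $f\le f(q)$ on $[q,1]$. The claim follows if $\chi_r$ is strictly convex. Otherwise $\chi_r$ is affine, and it suffices to check $\chi_r(r)>r$. The variable $\E[M_q|X_r,S]$ has conditional mean $M_r$ given $X_r$. It differs from $M_r$, because its product with $S$ has mean $q>r$. So its second moment $\chi_r(r)$ exceeds $r$.
\end{proof}

\paragraph{The TAP free energy}
On the cube, we say that vectors $(x^1,\dots,x^l)$ are \emph{within $\eta$ of type} $(A^1,\dots,A^l)$ if the empirical law of their coordinates is within $1$-Wasserstein distance $\eta$ of the law of this random vector. On the sphere we only require $|R(x^i,x^j)-\E A^iA^j|\le\eta$ for all $i,j$. For $x\in\cK_N$, let $\cB_k(x,\delta)$ be the set of $(\sigma^1,\dots,\sigma^k)\in\Sigma_N^k$ for which all $R(\sigma^j,x)$ and all $R(\sigma^j,\sigma^l)$, $j\neq l$, are within $\delta$ of $\|x\|^2$. Define
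\[
\TAP_q(x)=\frac1N\Big(\cH(x)-\sum_iI_q(x_i)\Big)+\frac12\Delta(1,q).
\]

\begin{proposition}\label{prop:tap}
Let $q\in[q_0,1)$ be positive and let $\eps>0$. If $\delta$ is small, then $k$ is large, and then $\eta$ is small, the following hold w.o.p.
\begin{enumerate}
\item $\frac1{kN}\log\mu^{\otimes k}(\cB_k(x,\delta))\le\TAP_q(x)-F+\eps$ for all $x\in\cK_N$ with $|\|x\|^2-q|\le\eta$.
\item If $\Gamma(q)=q$ and $f\le f(q)$ on $[q,1]$, then $\frac1{kN}\log\mu^{\otimes k}(\cB_k(x,\delta))\ge\TAP_q(x)-F-\eps$ for all $x\in\cK_N$ within $\eta$ of type $M_q$.
\end{enumerate}
\end{proposition}

\begin{proof}
We use the uniform concentration theorems of Chen, Panchenko and Subag \cite[Theorem 1]{CPS23} and of Subag \cite{Sub24}, valid for all mixtures. They state that w.o.p., simultaneously for all such $x$,
\[
\frac1{kN}\log\int_{\cB_k(x,\delta)}e^{\sum_j(H(\sigma^j)-H(x))}\de\mu_0^{\otimes k}
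\]
is arbitrarily close to a deterministic correction $T$. Replacing $H$ by $\cH$ changes this quantity by $O((\delta+1/k)^{1/2})$. On the cube, $T$ is a continuous function of the empirical law $\varrho$ of $x$. When $\varrho$ has second moment $q$, it equals
\begin{equation}\label{eq:cps}
\inf_{\zeta'}\Big\{\int\inf_y\big(\Phi_{\zeta'}(q,y)-my\big)\varrho(\de m)-\frac12\int_q^1t\xi''(t)\zeta'(t)\de t\Big\},
\end{equation}
where $\zeta'$ ranges over probability measures on $[q,1]$. On the sphere, $T=\frac12\log(1-q)+F(\tilde\xi,0)$ with $\tilde\xi(s)=\Delta(q+(1-q)s,q)$.

On the cube, item 1 follows by taking $\zeta'=\delta_q$. For item 2, condition on $X_q$ and use the control $M_t$ in the variational formula of \cite{AC15b}:
\[
\Phi_{\zeta'}(q,y)\ge\E\Big[\log\cosh\Big(y+\int_q^1\xi''\zeta'M_t\de t+\int_q^1\sqrt{\xi''}\,\de\mathsf B_t\Big)-\frac12\int_q^1\xi''\zeta'M_t^2\de t\ \Big|\ X_q\Big].
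\]
Bounding $\log\cosh$ below by its tangent at $X_1$ gives
\[
\Phi_{\zeta'}(q,y)\ge\Phi(q,X_q)+M_q(y-X_q)+\frac12\int_q^1\xi''(\zeta'-1)\,\E[M_t^2|X_q]\,\de t.
\]
Thus, when $\varrho$ is the law of $M_q$, the functional in \eqref{eq:cps} exceeds its value at $\delta_q$ by at least $\int_q^1f'(\zeta'-1)\de t=f(q)-\int f\de\zeta'\ge0$.

On the sphere, $F(\tilde\xi,0)\le\frac12\Delta(1,q)$. Also $\frac12\log(1-q)\le-\frac1N\sum_iI_q(x_i)$ for $\|x\|^2=q$, with equality if $d(q)=1/(1-q)$. This gives item 1. For item 2, put $u=q+(1-q)s$ and $y=(1-q)(\xi'(u)-\xi'(q))$. Integrating \eqref{eq:f},
\[
0\ge2(f(u)-f(q))=\tilde\xi(s)+y(1-s)-\log(1+y)\ge\tilde\xi(s)+s+\log(1-s).
\]
By \cite[Proposition 2.3]{Tal06a}, this inequality for all $s\in[0,1)$ implies $F(\tilde\xi,0)=\frac12\tilde\xi(1)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

We deduce the main result from Theorems~\ref{thm:FP} and~\ref{thm:clusters}, which are proved in the next two sections.

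\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\bar q>\underline q$ be the two sides of the inequality in Definition~\ref{def:disc}. Since $f_s(q_{\max}(\zeta_s))=0$, continuity gives $f_{s_c}(\bar q)=0$. Lower semicontinuity gives $q_{\max}(\zeta_{s_c})\le\underline q$. Let $\hat q\ge\bar q$ be the largest zero of $f_{s_c}$. By Lemma~\ref{lem:f} it is isolated and less than $1$. We can therefore choose $a_0\in(\underline q,\hat q)$ with $f_{s_c}<0$ on $[a_0,1]\setminus\{\hat q\}$.

Let $q_s$ be the largest maximizer of $f_s$ on $[a_0,1]$, and put $\kappa_s=-f_s(q_s)$. As $s\uparrow s_c$, uniform convergence gives $q_s\to\hat q$, $\kappa_s\to0$ and $f_s(a_0)\to f_{s_c}(a_0)<0$. Eventually $q_{\max}(\zeta_s)<a_0<q_s<1$. Then $f_s$ is analytic and nonconstant on $[a_0,1]$, so $q_s$ is a peak. Theorems~\ref{thm:FP} and~\ref{thm:clusters} now give all the claims.
\end{proof}

\begin{remark}\label{rem:compare}
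Under (B) the potential $\FP$ exists \cite{AMS25,AES25}. The definition of shattering in \cite{AES25} asks that $\FP(0)=0$, that $\FP<0$ on $(0,1)$, and that $\FP$ increase strictly on some interval. The first two conditions follow from Theorem~\ref{thm:FP} and Lemma~\ref{lem:f}. For the third, $\FP-\xi$ is concave on the cube by \cite[Proposition 4.2]{AES25}. On the sphere $\FP$ is locally semiconvex: write $\tau=q\sigma+\sqrt{1-q^2}\,u$ and use the Hessian bound. In both cases $\FP$ is locally the integral of a derivative which is continuous from one side. Hence $\FP(a_0)<\FP(q_s)$ yields the required interval.
\end{remark}

\section{The Franz--Parisi potential}

\paragraph{The upper bound}
We state the interpolation bound in a form that will be used three times. Fix $q\in[q_0,1]$, weights $w_0,\dots,w_\ell>0$, and exponents $1\le b_0\le\dots\le b_\ell$. Fix symmetric matrices $Q$ and $A$ indexed by $\{0,\dots,\ell\}$, with entries in $[q_0,1]$. We require that $A_{00}=q$ and that $\mathsf C_{jl}=\xi'(A_{jl})-\xi'(q_0)$ be positive semidefinite.

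Let $D$ be the set of chains $(x^0,\dots,x^\ell)\in\cK_N^{\ell+1}$ with $|R(x^j,x^l)-Q_{jl}|\le\delta$ for all $j,l$. Fix a finite measure on $\cK_N$. For a function $U$ of the chain, obtain $\cZ[U]$ from $\one_De^U$ by taking the $L^{b_\ell}$ norm in $x^\ell$, then the $L^{b_{\ell-1}}$ norm in $x^{\ell-1}$, and so on. Finally let
\[
X^j=X_{q_0}+\mathsf C_{0j}S+z^j,\qquad z\sim N(0,\mathsf C)\text{ independent of }(X_{q_0},S).
\]
Completing the square gives two facts. Given $X_{q_0}$, the vector $(X^j)$ has the law of $(X_{q_0}+z^j)$ tilted by $e^{\Lambda_q(X_{q_0}+z^0)}$. Given $X_{q_0}$ and $(X^j)$, the spin $S$ has law $\pi_{q,X^0}$.

\begin{lemma}\label{lem:guerra}
Assume \textup{(A)}. Let $W:\R^{\ell+1}\to\R$ be Lipschitz in the Ising case. In the spherical case let it be quadratic, with $\E e^{2W(X^0,\dots,X^\ell)}<\infty$. Suppose that, uniformly in $y^0,\dots,y^\ell\in\R^N$,
\[
\log\cZ\Big[\sum_jw_j\la y^j,x^j\ra\Big]\le\sum_i\big(\Lambda_q(y_i^0)+W(y_i^0,\dots,y_i^\ell)\big)+o(N).
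\]
Then $\limsup_N\frac1N\E\log\cZ[\sum_jw_j\cH(x^j)]$ is at most
\[
F+\log\E e^{W(X^0,\dots,X^\ell)}+\frac12\sum_{j,l}w_jw_l\Big(b_{j\wedge l}\big(\Delta(Q_{jl},A_{jl})+C\delta\big)-\vartheta(A_{jl})\Big)-\frac{\Delta(1,q)-\vartheta(q)}2,
\]
where $C$ depends only on $\xi$.
\end{lemma}

\begin{proof}
We first replace $\zeta$ by a finitely supported measure with largest atom $q_0$, keeping $d(1)$ fixed, and replace $F$ by the value of $\Par$ there. The general case follows by weak approximation; the assumption on $W$ ensures that $\E e^W$ converges.

Let $(v_\alpha)$ be the associated Ruelle cascade, with overlaps $r_{\alpha\tilde\alpha}$. Let $Y^\alpha\in\R^N$ have independent centered Gaussian coordinates with covariance $\xi'(r_{\alpha\tilde\alpha})$. Let $(z^0,\dots,z^\ell)$ now consist of $N$ independent $N(0,\mathsf C)$ rows. Set
\[
\varphi(t)=\frac1N\E\log\sum_\alpha v_\alpha\E_z\cZ\Big[\sum_jw_j\Big(\sqrt t\,H(x^j)+\big\la h\one+\sqrt{1-t}\,(Y^\alpha+z^j),x^j\big\ra\Big)\Big].
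\]
The nested integral defines a probability measure, which samples $(\alpha,z),x^0,\dots,x^\ell$ in turn. Under $\la\cdot\ra_i$, two samples share $(\alpha,z,x^0,\dots,x^{i-1})$ and are independent afterwards. Under $\la\cdot\ra$ they are independent. Write $R_{jl}=R(x^j,\tilde x^l)$, $c_{jl}=\xi(R_{jl})-R_{jl}\xi'(A_{jl})$ and $b_{-1}=1$. Gaussian integration by parts gives
\[
2\varphi'(t)=\sum_{j,l}w_jw_l\,\E\Big[b_\ell\la c_{jl}\ra_{\ell+1}-\sum_{i=0}^\ell(b_i-b_{i-1})\la c_{jl}\ra_i-\big\la\xi(R_{jl})-R_{jl}\xi'(r_{\alpha\tilde\alpha})\big\ra\Big].
\]
For $i>j\wedge l$ we have $|R_{jl}-Q_{jl}|\le\delta$ under $\la\cdot\ra_i$. These terms have total coefficient $b_{j\wedge l}$. For $i\le j\wedge l$ we use $c_{jl}\ge-\theta(A_{jl})$, from \eqref{eq:Delta}. These terms have total coefficient $-(b_{j\wedge l}-1)$. By \eqref{eq:Delta} again, the last term contributes at most $\E\la\theta(r_{\alpha\tilde\alpha})\ra$. This equals $\int\theta\,\de\zeta$ by the invariance of the cascade \cite[Theorem 4.4]{Pan13}. Hence $\varphi(1)-\varphi(0)$ is at most the term $\frac12\sum_{j,l}$ in the statement.

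At $t=0$ the hypothesis factorizes the integral over coordinates. So $\varphi(0)$ is bounded, up to $o(1)$, by the one-site Parisi recursion on $[0,q_0]$ with terminal function
\[
\Phi(q_0,x)-\tfrac12(\xi'(1)-\xi'(q))+\log\E\big[e^{W(X^0,\dots,X^\ell)}\,\big|\,X_{q_0}=x\big].
\]
Each step of the recursion has an exponent $m\in[0,1]$. By Jensen's inequality,
\[
\tfrac1m\log\E e^{m(g+w)}\le\tfrac1m\log\E e^{mg}+\log\widetilde\E e^{w},
\]
where $\widetilde\E$ is tilted by $e^{mg}$. Along the unperturbed recursion these tilted kernels are the transition kernels of $X$. Iterating,
\[
\varphi(0)\le\Phi(0,h)-\tfrac12(\xi'(1)-\xi'(q))+\log\E e^W+o(1).
\]
The first two terms sum to $F-\frac12(\Delta(1,q)-\vartheta(q))$.
\end{proof}

\begin{proposition}\label{prop:upper}
Assume \textup{(A)} or \textup{(B)}. For $q\in[q_0,1]$ and $\eps>0$ there is $\delta>0$ such that $\mu(B_{q,\delta}(\sigma))\lesssim e^{N(f(q)+\eps)}$.
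\end{proposition}

\begin{proof}
Under (A), apply Lemma~\ref{lem:guerra} with the measure $\mu_0$, $\ell=1$, $w=(1,n)$ and $b=(1,1/n)$ for small $n>0$. Take $A\equiv q$, $Q_{00}=Q_{11}=1$ and $Q_{01}=q$. By \eqref{eq:product} we may use $W=n\Lambda_q(y^1)$. With \eqref{eq:id1} this gives
\[
\limsup_N\frac1N\E\log\int e^{\cH(\sigma)}\Big(\int_{B_{q,\delta}(\sigma)}e^{\cH}\de\mu_0\Big)^n\mu_0(\de\sigma)\le F+n(F+f(q))+O(n^2+\delta).
\]
Choose $n$ and then $\delta$ small. By concentration, $\int\mu(B_{q,\delta}(\sigma))^n\mu(\de\sigma)\lesssim e^{Nn(f(q)+\eps)}$. Markov's inequality finishes this case.

Under (B) we follow \cite[Lemma 3.2]{AES25}. In the planted model, $\sigma\sim\mu_0$ and the Hamiltonian is $H+N\xi(R(\cdot,\sigma))$ with $H$ independent of $\sigma$. Events negligible in this model are negligible in ours \cite[Lemma 2.3]{AES25}. The planted free energy of $B_{q,\delta}(\sigma)$ is w.o.p.\ at most $\xi(q)+F(\xi,\xi'(q))-q\xi'(q)+O(\delta)$. The trial measure $\delta_q$, with $d(1)=1+\xi'(1)$ on the sphere, gives $F(\xi,\xi'(q))\le\E\Lambda_q(X_q)+\frac12\Delta(1,q)$. By \eqref{eq:id1} the total is at most $F+f(q)+O(\delta)$.
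\end{proof}

The second use of the interpolation will identify the centers of pure states.

\begin{lemma}\label{lem:tapmax}
Assume \textup{(A)} and let $r\in[q_0,1)$. Let $u\in C([-1,1])$ on the cube and $u=0$ on the sphere, and put $W_u=(I_r-u)^*-\Lambda_r$. For each $\eps>0$ there is $\delta>0$ such that w.o.p., for all $x\in\cK_N$ with $|\|x\|^2-r|\le\delta$,
\[
\TAP_r(x)+\frac1N\sum_iu(x_i)\le F+\log\E e^{W_u(X_r)}+\eps.
\]
\end{lemma}

\begin{proof}
Take a $\delta$-net of these $x$, of size at most $(3/\delta)^N$. Set $b_0=\delta^{-1/2}$, and give each net point the mass $\exp(-b_0\sum_i(I_r-u)(x_i))$. Lemma~\ref{lem:guerra} applies with $\ell=0$, $w_0=1$, $Q=A=q=r$ and $W=W_u+\log(3/\delta)/b_0$. The $\ell^{b_0}$ norm dominates the maximum, so the claim holds on the net with error $O(\sqrt\delta\log(3/\delta))$. The gradient bound and the continuity of $I_r-u$ extend it to all $x$.
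\end{proof}

\paragraph{The lower bound}
For a probability measure $\nu$ on $\Sigma_N$, let $\mathsf v(\nu)=\sup_{\|v\|=1}\mathrm{Var}_\nu R(v,\cdot)$. If $\sigma\sim\nu$ and $\sigma'\sim\nu'$ are independent with means $m$ and $m'$, then
\begin{equation}\label{eq:var}
\E\big(R(\sigma,\sigma')-R(m,m')\big)^2\le\mathsf v(\nu)+\mathsf v(\nu').
\end{equation}
We first show that every set which is not exponentially small contains a pure state. The splitting step in the proof is a discrete version of the decompositions in \cite{Eld20}.

\begin{lemma}\label{lem:pure}
For each $\eta>0$ there is $c>0$ such that the following holds w.o.p. Every set $G$ with $\mu(G)\ge e^{-cN}$ carries a probability measure $\nu\le e^{\eta N}\mu$ with $\mathsf v(\nu)\le\eta$, whose mean $m$ satisfies $\|m\|^2\ge q_0-\eta$.
\end{lemma}

\begin{proof}
We begin by finding $\nu_0\le e^{\eta N/2}\mu$ on $G$ with $\nu_0^{\otimes2}(|R|\ge q_0-\eta/2)\ge\gamma$, for a constant $\gamma>0$. If $q_0\le\eta/2$, take $\nu_0=\mu(\cdot|G)$. Otherwise choose an even $p$ such that $4\gamma:=\int x^p\de\zeta-(q_0-\eta/2)^p>0$. Let $H'$ be an independent Hamiltonian with mixture $x^p$, and let $\mu_{G,t}\propto\one_Ge^{\sqrt tH'}\mu$. With $\E'$ the expectation over $H'$, integration by parts gives
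\[
\frac12\int_0^s\big(1-\E'\mu_{G,t}^{\otimes2}(R^p)\big)\de t=\frac1N\E'\log\int e^{\sqrt sH'}\de\mu_{G,0}\le c+\frac1N\E'\log\int e^{\sqrt sH'}\de\mu.
\]
The last term does not involve $G$, and it concentrates around $F(\xi+sx^p,h)-F$. Take $s$ small and then $c\ll s$. By Proposition~\ref{prop:parisi}, some $t\le s$ has $\E'\mu_{G,t}^{\otimes2}(R^p)\ge(q_0-\eta/2)^p+2\gamma$. So we may take $\nu_0=\mu_{G,t}$ for a suitable realization with $\sup|H'|\le C_pN$.

Given $\nu$ with mean $m$, let $v$ attain $\mathsf v(\nu)$. The probability measures $(1\pm\frac12R(v,\cdot-m))\nu$ have means $m\pm\frac12\mathsf v(\nu)v$. Iterating with random signs produces a martingale $\nu_j\le2^j\nu_0$ whose means satisfy $\E\|m_{j+1}\|^2-\E\|m_j\|^2=\frac14\E\mathsf v(\nu_j)^2$. Hence $\E\mathsf v(\nu_j)\le2/\sqrt J$ for some $j\le J$. Take two independent copies of $\nu_j$ and one sample from each. The pair of samples has law $\nu_0^{\otimes2}$. If $J$ is a large constant, \eqref{eq:var} shows that with positive probability both copies have $\mathsf v\le\eta$ and $|R(m_j,m_j')|\ge q_0-\eta$. One of the two copies is then as required.
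\end{proof}

Next we build cluster centers near a deterministic point $m$. Let $r<q$ be as in Lemma~\ref{lem:chi}, let $\lambda=\xi'(q)-\xi'(r)$, and set
\[
K_m(x)=H(x)-H(m)-\la\nabla H(m),x-m\ra.
\]
Let $S'$ be a conditionally independent copy of $S$ given $X_r$. For $k\ge2$, call $(m,\sigma^1,\dots,\sigma^k)\in\cK_N\times\Sigma_N^k$ \emph{$\eta$-typical} if each $(m,\sigma^j,\sigma^l)$, $j\ne l$, is within $\eta$ of type $(M_r,S,S')$. Let $\cX(m,\vec\sigma)$ be the set of $\vec x\in\cK_N^k$ such that each $x^j$ is within $k^{-2}$ of type $M_q$ and, up to errors $k^{-2}$,
\begin{equation}\label{eq:gram}
R(x^j,x^j)=R(x^j,\sigma^j)=q,\qquad R(x^j,m)=R(x^j,\sigma^l)=R(x^j,x^l)=r\quad(j\ne l).
\end{equation}
The proof below is a variant of Bolthausen's iteration \cite{Bol14}, with orthogonal increments as in \cite{Sub21,AMS21}.

\begin{lemma}\label{lem:amp}
For each $k$ there is $\eta\in(0,k^{-2})$ such that, for large $N$ and every deterministic $\eta$-typical $(m,\vec\sigma)$, with probability at least $1/2$,
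\[
\max_{\vec x\in\cX(m,\vec\sigma)}\sum_jK_m(x^j)\ge N\big(k\lambda(1-q)-1\big).
\]
\end{lemma}

\begin{proof}
It suffices to show that the probability tends to $1$ along any $o(1)$-typical sequence. All error terms below are in probability.

Suppose $\nabla H$ has been revealed at finitely many adaptively chosen points, which span a subspace $E$. Let $v\in E$ and $y\perp E$ be determined by the past. Consider the scalar $H(v+y)-H(v)-\la\nabla H(v),y\ra$ and the projection of $\nabla H(v+y)-\nabla H(v)$ onto $(E+\R y)^\perp$. Differentiating $\E H(x)H(x')=N\xi(R(x,x'))$ shows that both are uncorrelated with $\nabla H(x)$ for all $x\in E$. So, given the past, the scalar is centered with variance $O(N)$. The projection is an isotropic Gaussian with variance $\xi'(\|v+y\|^2)-\xi'(\|v\|^2)$.

In the notation of \eqref{eq:channel}, write $\E[M_q|X_r,S,Z_u]=g_u(M_r,S,Z_u)$. This is a martingale in $u$ with second moment $\chi_r(u)$. The function $g_u$ is linear on the sphere. On the cube it is bounded and continuous on $[-1,1]\times\{\pm1\}\times\R$. Let $u_0=r$ and $u_{i+1}=\chi_r(u_i)$, so that $u_i\uparrow q$ by Lemma~\ref{lem:chi}.

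For $j=1,\dots,k$ in turn, we run a large fixed number of steps of the iteration
\[
v^0=m,\qquad z^0=0,\qquad v^{i+1}=g_{u_i}(m,\sigma^j,z^i),
\]
where $g$ acts coordinatewise. The vectors $z^i$ come from gradient queries. Put $\tilde v^0=m$. (If $r=0$, put $\tilde v^0=0$ instead; then $K_m-K_0=o(N)$.) Let $y^i$ be the projection of $v^{i+1}-v^i$ orthogonally to all earlier query points, from all runs. We query $\nabla H$ at $\tilde v^{i+1}=\tilde v^i+y^i$. Take the Gaussian projection described above, complete it with independent Gaussians on the finitely many missing directions, and rescale it to variance $\xi'(u_{i+1})-\xi'(u_i)$. The result is $z^{i+1}-z^i$. It has i.i.d.\ coordinates and is independent of the past.

By the law of large numbers, each run asymptotically has the type of the scalar martingale. In particular $\|v^i\|^2\to u_i$. For $i\ge1$, the increment $v^{i+1}-v^i$ has independent centered coordinates given the past before $z^i$. It therefore has overlap $o(1)$ with every vector of bounded norm determined earlier. The first increments $v^1-m$ of the $k$ runs are deterministic. By typicality they have overlap $o(1)$ with $m$, with one another, and with $\sigma^l$ for $l\ne j$. The query points are spanned by $\tilde v^0$ and the $y^i$, which are mutually orthogonal. Their norms are bounded below, except that $\tilde v^0$ may be zero. By induction, $\|\tilde v^i-v^i\|=o(1)$ and the rescaling factors are $1+o(1)$.

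Let $x^j$ be the last iterate of run $j$. Since $u_i\uparrow q$ and $\E[M_qS]=q$, the same observations show that $\vec x\in\cX(m,\vec\sigma)$ if the runs are long enough. For the energy, $K_m(\tilde v^1)=o(N)$, and for $i\ge1$,
\begin{align*}
\tfrac1N\big(K_m(\tilde v^{i+1})-K_m(\tilde v^i)\big)&=R\big(\nabla H(\tilde v^i)-\nabla H(m),y^i\big)+o(1)=R(z^i-z^{i-1},v^{i+1}-v^i)+o(1)\\
&=\big(\xi'(u_i)-\xi'(u_{i-1})\big)\,\E\Lambda_q''(X_q)+o(1).
\end{align*}
The second equality holds because $\nabla H(\tilde v^{i-1})-\nabla H(m)$ was determined before $z^i$. The third is Gaussian integration by parts. Finally $\E\Lambda_q''(X_q)=\E\,\mathrm{Var}(S|X_q)=1-q$, so the sum over $i$ tends to $\lambda(1-q)$.
\end{proof}

\begin{proposition}\label{prop:lower}
Assume \textup{(A)} or \textup{(B)}. Let $q\in[q_0,1)$ satisfy $\Gamma(q)=q$ and $f<f(q)$ on $(q,1]$. Then $\mu(B_{q,\delta}(\sigma))\gtrsim e^{Nf(q)}$ for every $\delta>0$.
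\end{proposition}

\begin{proof}
Suppose not. Then for some $\eps>0$ the set $G=\{\sigma:\mu(B_{q,\delta}(\sigma))<e^{N(f(q)-5\eps)}\}$ satisfies $\E\mu(G)\ge e^{-o(N)}$ along a subsequence. Apply Lemma~\ref{lem:pure} with $\eta\to0$ slowly, and apply the pigeonhole principle to $\|m\|^2$. Along a further subsequence we obtain a deterministic $r\ge q_0$ such that, with probability $e^{-o(N)}$, the set $G$ carries a probability measure $\nu$ with mean $m$ and
\[
\nu\le e^{o(N)}\mu,\qquad\mathsf v(\nu)=o(1),\qquad\|m\|^2=r+o(1).
\]
Below we use countably many events that hold w.o.p. By a diagonal argument, we fix realizations of $H$ for which $\nu$ exists and each of these events holds for large $N$.

By \eqref{eq:var}, two samples from $\nu$ have overlap $r+o(1)$. Proposition~\ref{prop:upper} therefore forces $f(r)=0$. This implies $\Gamma(r)=r$ and $r\le q$. If $r=q$, then $\mu(B_{q,\delta}(\sigma))\ge e^{-o(N)}$ for $\nu$-most $\sigma$, contradicting the definition of $G$. So $r<q$.

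\emph{Step 1: the vector $m$ is within $o(1)$ of type $M_r$, and $\cH(m)/N\to\cE(r)$.}
This is immediate if $r=0$, which by Lemma~\ref{lem:f} is the only possibility under (B). Assume (A) and $r>0$. For fixed $k$ and $\delta'$ we have $\nu^{\otimes k}(\cB_k(m,\delta'))\to1$. So item 1 of Proposition~\ref{prop:tap} gives $\liminf\TAP_r(m)\ge F$. Lemma~\ref{lem:tapmax} with $u=0$ then gives $\TAP_r(m)\to F$. On the cube, the same lemma applied to $nu$ gives
\[
\limsup_N\frac nN\sum_iu(m_i)\le\log\E e^{W_{nu}(X_r)}=n\E u(M_r)+o(n)\qquad(n\to0),
\]
because $W_{nu}/n\to u\circ\tanh$ boundedly. Using both signs of $n$ identifies the type of $m$. The energy now follows from \eqref{eq:id1} and $f(r)=0$.

\emph{Step 2: planting $k$ replicas.}
Let $k$ be large and take $\eta$ from Lemma~\ref{lem:amp}. We write $o_k(1)$ for terms that vanish when $N\to\infty$ and then $k\to\infty$. Let $\mathcal T$ be the set of $\vec\sigma\in\Sigma_N^k$ such that $(m',\vec\sigma)$ is $\eta$-typical for some $m'$. Choose one such $m'=m'(\vec\sigma)$ measurably and independently of $H$. Any admissible $m'$ is within $O(k^{-1/2})$ of $\bar\sigma=\frac1k\sum_j\sigma^j$. We have
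\begin{equation}\label{eq:volume}
\mu_0^{\otimes k}(\mathcal T)\le\exp\big(-kN(\E I_r(M_r)-o_k(1))\big).
\end{equation}
On the cube this follows from the binomial bound $\int\exp(k\sum_iI_r(\bar\sigma_i))\de\mu_0^{\otimes k}\le(k+1)^N$. On the sphere, the Gram matrix of $\vec\sigma$ has density proportional to $\det^{(N-k-1)/2}$. Its determinant is at most $(k+1)(1-r+1/k)^{k-1}$ on $\mathcal T$, and $\E I_r(M_r)=-\frac12\log(1-r)$.

For $\vec\sigma\in\mathcal T$ and $\vec x\in\cX(m',\vec\sigma)$, put $U=\sum_jK_{m'}(\sigma^j)$ and $V(\vec x)=\sum_jK_{m'}(x^j)$. The covariance $\frac1N\E K_{m'}(x)K_{m'}(x')$ is a smooth function of the Gram matrix of $(m',x,x')$. It equals $\Delta(R(x,x'),r)$ when $R(x,m')=R(x',m')=\|m'\|^2=r$. Since $\Delta(r,r)=0$, typicality and \eqref{eq:gram} give
\[
\mathrm{Var}\,U=kN\Delta(1,r)+O(N),\quad\mathrm{Cov}(U,V(\vec x))=kN\Delta(q,r)+O(N),\quad\mathrm{Var}\,V(\vec x)=O(kN),
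\]
with constants independent of $k$.

Call $\vec\sigma$ \emph{bad} if $\max_{\vec x}V(\vec x)<kN(\cE(q)-\cE(r)-\eps)$. Tilting the disorder by $e^U$ shifts $V(\vec x)$ by $\mathrm{Cov}(U,V(\vec x))$. By Lemma~\ref{lem:amp}, \eqref{eq:id2} and Gaussian concentration of the maximum,
\[
\E\big[e^U\one_{\vec\sigma\text{ bad}}\big]\le\exp\big(kN(\tfrac12\Delta(1,r)-c\eps^2+o_k(1))\big),
\]
with $c>0$ independent of $k$. We combine this with \eqref{eq:volume}, \eqref{eq:id1} and Markov's inequality. Then, w.o.p.,
\begin{equation}\label{eq:bad}
\int_{\mathcal T}e^U\one_{\vec\sigma\text{ bad}}\,\de\mu_0^{\otimes k}\le\exp\big(kN(F-\cE(r)-c\eps^2+o_k(1))\big).
\end{equation}

Now draw $\vec\sigma\sim\nu^{\otimes k}$. For bounded $\psi$ and $j\neq l$, the averages over $i$ of $\psi(m_i)(\sigma_i^j-m_i)$ and of $\psi(m_i)(\sigma_i^j-m_i)(\sigma_i^l-m_i)$ have second moment $O(\mathsf v(\nu))$. By Step 1, $(m,\vec\sigma)$ is thus $\eta$-typical with probability tending to $1$. In that case $\|m-m'\|=O(k^{-1/2})$. Moreover $\sum_j(\sigma^j-m')$ and $\sum_j(x^j-m')$ have norm $O(\sqrt k)$. The gradient bound and Step 1 give
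\[
\sum_j\cH(\sigma^j)=U+kN(\cE(r)+o_k(1)),\qquad\sum_j\cH(x^j)=V(\vec x)+kN(\cE(r)+o_k(1)).
\]
By the first identity and \eqref{eq:bad}, for large $k$ the bad tuples of this kind have exponentially small mass under $\mu^{\otimes k}$, and hence under $\nu^{\otimes k}$. So some such tuple in $G^k$ is not bad. By the second identity there are $\sigma\in G$ and $x\in\cK_N$, with $x$ within $k^{-2}$ of type $M_q$, such that
\[
|R(x,\sigma)-q|\le k^{-2},\qquad\cH(x)/N\ge\cE(q)-\eps-o_k(1).
\]
By \eqref{eq:id1}, $\TAP_q(x)\ge F+f(q)-2\eps$ when $k$ is large.

\emph{Step 3: the mass around $x$.}
Before choosing $k$, fix a small $\delta'\le\delta^2/24$ and a large $k'$ for which item 2 of Proposition~\ref{prop:tap} applies. For large $k$ we obtain
\[
\mu^{\otimes k'}(\cB_{k'}(x,\delta'))\ge e^{k'N(f(q)-3\eps)}.
\]
Suppose $L$ members of a tuple $\vec\tau\in\cB_{k'}(x,\delta')$ satisfy $|R(\tau^i-x,\sigma)|>\delta/2$. Summing these increments with signs gives $L\delta/2\le(4L+3\delta'L^2)^{1/2}$, so $L\le32/\delta^2$. All other members lie in $B_{q,\delta}(\sigma)$. Hence
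\[
e^{k'N(f(q)-3\eps)}\le2^{k'}\mu(B_{q,\delta}(\sigma))^{k'-32/\delta^2}.
\]
For large $k'$ this contradicts $\sigma\in G$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:FP}]
For fixed $\delta$, the variables $\frac1N\log\mu(B_{q,\delta}(\sigma))$ are bounded in $L^2$. So Propositions~\ref{prop:upper} and~\ref{prop:lower} pass to expectations. A peak satisfies $\Gamma(q)=q$, and Definition~\ref{def:shat} follows from \eqref{eq:peak}. If $\Gamma(t)>t$, the largest maximizer of $f$ on $[t,1]$ is interior, and it is a peak by Lemma~\ref{lem:f}.
\end{proof}

\section{The shattering decomposition}

In this section we assume (A), fix $q$ and $a$ as in \eqref{eq:peak}, and put $\kappa=-f(q)$. For $\delta<q-a$ write
\[
B(\sigma)=B_{q,\delta}(\sigma),\qquad\partial(\sigma)=\{\tau:R(\sigma,\tau)\ge a\}\setminus B(\sigma).
\]
Propositions~\ref{prop:upper} and~\ref{prop:lower}, with a finite cover of $[a,1]$, give
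\begin{equation}\label{eq:barrier}
\mu(B(\sigma))\asymp e^{-N\kappa},\qquad\mu(\partial(\sigma))\lesssim e^{-N(\kappa+c)}\quad\text{for some }c=c(\delta)>0.
\end{equation}
Since $q$ need not be close to $1$, the triangle inequality does not make the relation $\tau\in B(\sigma)$ transitive. The next two lemmas replace it.

\begin{lemma}\label{lem:path}
There are $\eta,c>0$ such that for all small $\delta$, if $\tau\sim\mu(\cdot|B(\sigma))$, then
\[
\mu\big(\{\rho\in B(\tau):q_0-\eta\le R(\rho,\sigma)\le a\}\big)\lesssim e^{-N(\kappa+c)}.
\]
\end{lemma}

\begin{proof}
Fix $u\in[q_0,a]$. Apply Lemma~\ref{lem:guerra} to chains $(\sigma,\tau,\rho)$ with the measure $\mu_0$, weights $w=(1,n,nn')$, exponents $b_j=1/w_j$, and
\[
Q=\begin{pmatrix}1&q&u\\q&1&q\\u&q&1\end{pmatrix},\qquad A=\begin{pmatrix}q&q&u\\q&q&u\\u&u&q\end{pmatrix}.
\]
Let $\omega=\xi'(q)-\xi'(u)$ and $t\in[-1,0)$. In the hypothesis of that lemma, add $\omega(\la\tau,\rho\ra-Nq)+t(\la\sigma,\rho\ra-Nu)$ to the exponent of the innermost integral. This term is $O(\delta N)$ on $D$. Then drop the constraints and apply \eqref{eq:product} three times.

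We describe the resulting $W$. Note that $X^0=X^1$. Let $S'$ now be a conditionally independent copy of $S$ given $(X_{q_0},X^0,X^2)$, and put
\[
L=\Lambda_q(X^2+\omega S'+tS)-\omega q-tu.
\]
Then
\begin{align*}
\log\E e^W&=\log\E\Big[\big(e^{\Lambda_q(X^0)}\,\E[e^{n'L}\,|\,X^0,X^2,S]\big)^n\Big]+O(\delta)\\
&\le n\E\Lambda_q(X_q)+nn'\big(\E L+O(n')\big)+O(n^2+\delta).
\end{align*}
All these exponential moments are finite for small $n$ and $n'$. The pair $(X^0,X^2+\omega S')$ has the law of $(X^0,X^2+\omega S)$, which is the pair of arguments defining $\chi_{q_0}(u)$. Averaging $S$ to $\Lambda_q'(X^0)$, we get
\[
\E L=\E\Lambda_q(X_q)-\omega q+t\big(\chi_{q_0}(u)-u\big)+O(t^2).
\]
The remaining terms in Lemma~\ref{lem:guerra} add up to
\[
F+n\big(\tfrac12\Delta(1,q)-\vartheta(q)\big)+nn'\big(\tfrac12\Delta(1,q)+\Delta(q,u)-\vartheta(u)\big)+O(n^2+\delta).
\]
We have $\Delta(q,u)-\vartheta(u)-\omega q=-\vartheta(q)$. So by \eqref{eq:id1} the whole bound is
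\[
F+n(1+n')(F-\kappa)+nn'\big(t(\chi_{q_0}(u)-u)+O(t^2+n')\big)+O(n^2+\delta).
\]

By Lemma~\ref{lem:chi}, $\chi_{q_0}(u)>u$. Choose $|t|$, $n'$, $n$ and $\delta_u$ small, in this order. By concentration there is $c_u>0$ such that, for all $\delta\le\delta_u$,
\[
\int\Big(\int_{B(\sigma)}\mu\big(B(\tau)\cap B_{u,\delta_u}(\sigma)\big)^{n'}\mu(\de\tau)\Big)^n\mu(\de\sigma)\lesssim e^{-Nn(\kappa+n'(\kappa+c_u))}.
\]
Apply Markov's inequality in $\sigma$, divide by $\mu(B(\sigma))\asymp e^{-N\kappa}$, and apply Markov's inequality in $\tau$. This gives $\mu(B(\tau)\cap B_{u,\delta_u}(\sigma))\lesssim e^{-N(\kappa+c_u)}$. Finitely many intervals $(u-\delta_u,u+\delta_u)$ cover $[q_0-\eta,a]$ for some $\eta>0$.
\end{proof}

\begin{lemma}\label{lem:pos}
Consider a countable partition of $\Sigma_N$, which may depend on $H$ and on auxiliary randomness. Let $\cC$ be the cell containing a conditionally independent sample $\sigma\sim\mu$. Then for each $\eta\in(0,1)$,
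\[
\mu\big(\{\rho\in\cC:R(\rho,\sigma)\ge q_0-\eta\}\big)\asymp\mu(\cC).
\]
\end{lemma}

\begin{proof}
Let $0<\eps<\eta$, and let $G$ be the set of $\sigma$ for which the left side is less than $e^{-\eps N}\mu(\cC)$. Work on the event of Lemma~\ref{lem:pure} with parameter $\eps/2$. If $\mu(G)\ge e^{-cN}$, that lemma supplies a measure $\nu$ on $G$ with mean $m$. Draw $\sigma\sim\nu$ and then $\rho\sim\nu(\cdot|\cC)$. By Jensen's inequality,
\[
\E R(\sigma,\rho)=\E\big\|\E[\sigma|\cC]\big\|^2\ge\|m\|^2\ge q_0-\eta/2.
\]
So $R(\sigma,\rho)\ge q_0-\eta$ with probability at least $\eta/4$. But $\nu\le e^{\eps N/2}\mu$ and $\nu(G)=1$ bound this probability by $\sum_\cC e^{-\eps N/2}\mu(\cC)=e^{-\eps N/2}$. Hence $\mu(G)<e^{-cN}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clusters}]
Fix a small $\delta$ and a large integer $L$. Starting from the trivial partition, we refine $L$ times as follows. In each cell $\cC$ of positive mass, draw i.i.d.\ points $\tau_1,\tau_2,\dots$ from $\mu(\cdot|\cC)$. Assign each point of $\cC$ to the first index $i$ such that $B(\tau_i)$ contains it. Unassigned points form one extra cell.

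Let $\sigma\sim\mu$ be independent of these draws given $H$. Write $\cC^l$ for its cell after round $l$, and $i_l$ and $\tau^l$ for its index and center in that round. Given $H$, $\sigma$ and the earlier rounds, $i_l$ is geometric with parameter $\mu(B(\sigma)|\cC^{l-1})$. Also $\tau^1\sim\mu(\cdot|B(\sigma))$. Call $\sigma$ \emph{padded} in round $l$ if $i_l<\infty$ and $R(\sigma,\tau_i)<a$ for all $i<i_l$. We prove by induction that
\begin{equation}\label{eq:ind}
\mu(\cC^l\cap B(\sigma))\asymp e^{-N\kappa}\quad(l\ge0),\qquad\mu(\cC^l)\asymp e^{-N\kappa}\quad(l\ge1),
\end{equation}
and that $\sigma$ is padded in each round w.o.p. The case $l=0$ is \eqref{eq:barrier}.

Assume \eqref{eq:ind} for $l-1$. The conditional probability that $\sigma$ is not padded is at most $\mu(\partial(\sigma))/\mu(\cC^{l-1}\cap B(\sigma))$. By \eqref{eq:barrier} this is exponentially small w.o.p. For any $\eps'>0$, Markov's inequality gives $i_l\le e^{N(\kappa+\eps')}\mu(\cC^{l-1})$ w.o.p. Summing over the old cells, at most $e^{N(\kappa+\eps')}$ new cells have such an index. Among them, those of mass less than $e^{-N(\kappa+2\eps')}$ have total mass at most $e^{-N\eps'}$. Thus $\mu(\cC^l)\gtrsim e^{-N\kappa}$.

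Take $\eta$ from Lemma~\ref{lem:path}. By Lemma~\ref{lem:pos}, the set $\{\rho\in\cC^l:R(\rho,\sigma)\ge q_0-\eta\}$ has mass $\asymp\mu(\cC^l)$. Since $\cC^l\subset B(\tau^1)$, this set is covered by
\[
\{\rho\in B(\tau^1):q_0-\eta\le R(\rho,\sigma)\le a\},\qquad\partial(\sigma),\qquad\cC^l\cap B(\sigma).
\]
The first two sets have mass $\lesssim e^{-N(\kappa+c)}$, by Lemma~\ref{lem:path} and \eqref{eq:barrier}. Therefore
\[
e^{-N\kappa}\lesssim\mu(\cC^l)\asymp\mu(\cC^l\cap B(\sigma))\lesssim e^{-N\kappa},
\]
which completes the induction.

Let $G$ be the set of $\sigma$ that are padded in every round and satisfy
\[
\big|\tfrac1N\log\mu(\cC^L)+\kappa\big|\le\eps/2,\qquad\mu(\partial(\sigma))\le\delta\mu(\cC^L).
\]
By Markov's inequality, w.o.p.\ over $H$ some realization of the partition has $\mu(G^c)\le e^{-2cN}$ for a constant $c>0$. The clusters are the sets $\cC\cap G$, over the final cells with $\mu(\cC\cap G)\ge\mu(\cC)/2>0$. The mass left out is at most $2\mu(G^c)$. This proves items 1 and 2.

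Let $\sigma$ and $\sigma'$ lie in different clusters. In the first round that separates them, suppose $\sigma$ has the smaller index, with center $\tau$. Then $R(\sigma,\tau)\ge q-\delta$, while $R(\sigma',\tau)<a$ because $\sigma'$ is padded. So $\|\sigma-\sigma'\|\ge q-a-\delta$, which is item 3.

For a cluster with centers $\tau^1,\dots,\tau^L$, put $x=\frac1L\sum_l\tau^l$. For $l'>l$ we have $\tau^{l'}\in\cC^l\subset B(\tau^l)$. Hence $|\|x\|^2-q|\le\delta+1/L$, and $|R(\sigma,x)-q|\le\delta$ on the cluster. This gives the first part of item 4. The mean overlap of two samples from the cluster is the squared norm of its barycenter $\bar x$, and
\[
\|\bar x\|^2\ge2R(\bar x,x)-\|x\|^2\ge q-3\delta-1/L.
\]
By the definition of $G$, this overlap exceeds $q+\delta$ with probability at most $2\delta$. So the mean of $|R-q|$ is at most $9\delta+1/L$.
\end{proof}

\section{Discontinuous transitions in a field and within RSB phases}\label{sec:examples}

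We close with families outside the setting of \cite{AES25} to which Theorem~\ref{thm:main} applies. For a finer study of transitions between Ising phases with finitely many steps of RSB, see Aronow and Lopatto \cite{AL26}.

\begin{proposition}
The following hold on both the cube and the sphere.
\begin{enumerate}
\item Suppose $\xi_0$ satisfies \textup{(A)} and has a discontinuous transition at $\beta_c$ in zero field. Then for all small $|h|$, the family $\beta\mapsto(\beta^2\xi_0,h)$ has a discontinuous transition.
\item Let $(\xi,h)$ be any model satisfying \textup{(A)}. For all large even $p$, the family $s\mapsto(\xi+sx^p,h)$ has a discontinuous transition at some $s_c\in(0,p)$. As $p\to\infty$, its Parisi measures converge to that of $(\xi,h)$, uniformly over $s\le s_c$.
\end{enumerate}
In both cases there is a nonempty open interval of parameters before the transition on which the model has a peak with $\kappa>0$.
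\end{proposition}

\begin{proof}
Consider a continuous family on $[s_0,s_1]$ and numbers $0<a<a'<1$ such that
\begin{itemize}
\item[(i)] $f_s<0$ on $[a,a']$ whenever $q_{\max}(\zeta_s)\le a'$;
\item[(ii)] $f_{s_0}<0$ on $[a,1]$, and $q_{\max}(\zeta_{s_1})>a'$.
\end{itemize}
The set $\{s:q_{\max}(\zeta_s)>a'\}$ is relatively open and avoids a neighborhood of $s_0$. Let $s_c$ be its infimum. By (i), $q_{\max}(\zeta_s)<a$ for $s\le s_c$, so the transition at $s_c$ is discontinuous. Let $s_*\in(s_0,s_c]$ be the first parameter with $\max_{[a,1]}f_s=0$. By (i), $f_{s_*}(a)<0$. So for $s$ slightly below $s_*$, the largest maximizer of $f_s$ on $[a,1]$ is a peak with negative value. It remains to arrange (i) and (ii).

For item 1, Lemma~\ref{lem:f} lets us choose $[a,a']$ below $\limsup_{\beta\downarrow\beta_c}q_{\max}(\zeta_\beta)$ with $f_{\beta_c}<0$ on $[a,a']$. Then $f<0$ on $[a,a']$ for all models near $(\beta_c^2\xi_0,0)$. Choose $s_0<\beta_c<s_1$ in this neighborhood with $q_{\max}(\zeta_{s_1})>a'$. Condition (ii) holds at $h=0$, and it persists for small $h$ by Proposition~\ref{prop:parisi}.

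For item 2, choose $a<a'<1$ with $f<0$ on $[a,1]$. On measures supported in $[0,a']$, the functional $\Par-\xi(1)/2$ depends on the mixture only through its restriction to $[0,a']$. (On the sphere, use $d(a')$ as the free variable.) Moreover $sx^p\to0$ in $C^2([0,a'])$, uniformly over $s\le p$. The continuity argument for Proposition~\ref{prop:parisi} therefore applies on $[0,a']$. Uniformly over $s\le p$ with $q_{\max}(\zeta_s)\le a'$, it gives
\[
\zeta_s\to\zeta,\qquad f_s\to f\text{ on }[0,a'],\qquad F(\xi+sx^p,h)-s/2\to F.
\]
This proves (i). The expected maximum of the pure $p$-spin Hamiltonian is $O(N\sqrt{\log p})$, so $F(\xi+px^p,h)\le F+O(\sqrt{p\log p})$. This is incompatible with the last limit at $s=p$. Hence (ii) holds with $s_0=0$ and $s_1=p$.
\end{proof}

Applied to a model whose Parisi measure is not a point mass, item 2 produces RSB models whose Gibbs measure splits into exponentially many separated clusters.

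\end{document}
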